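# DISTRIBUTION-FREE ACTIVE LEARNING OF LINEAR SEPARATORS AT CHANNEL CAPACITY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

For linear separators and uniformly distributed features, Shayovitz and Feder related the decay of the log-loss regret to the capacity $C$ of the label noise. This paper shows that the relation needs no assumption on the features or on the separator. The first part proves a coding theorem for label queries in every fixed dimension. Any selection policy, designed for any label channel, can be reproduced with $I/C$ labels plus a sublinear term, where $I$ is the information that the policy collects. The second part shows that, for every feature distribution on $\mathbb R^d$ and every separator, $N$ labels give regret $2^{-NC/(d-1)+o(N)}$ with high probability. This exponent is optimal. The worst-case exponent of the expected regret is found up to an absolute constant for all binary-input channels with finite output, and exactly for the erasure channel.

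***Index Terms***: Active Learning, Linear Separator, Channel Capacity, Posterior Matching, Point Location

## 1. INTRODUCTION

A passive learner receives labels for randomly drawn features, and on linear separators its error decays only polynomially in general. An active learner chooses each feature after seeing the earlier labels, and its error can decay exponentially. A noisy label carries at most $C$ bits about the model. The question studied here is whether all of these bits can always be put to use.

One line of work relies on the geometry of the feature distribution. For uniform features, margin based and Perceptron-like methods attain the optimal label complexity up to constant and logarithmic factors [2]. Chen, Hassani and Karbasi [3] estimate the normal vector from noisy synthesized queries. These methods control the angle to the true separator. Under a general distribution, a small angle does not imply a small prediction error.

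A second line treats learning as communication with feedback. In one dimension, the schemes of Horstein [4] and of Burnashev and Zigangirov [5], later unified as Posterior Matching (PM) [6], work at capacity. Capacity also governs lower bounds for finite classes [7]. Shayovitz and Feder [1] expressed the minimax log-loss regret as a minimal model capacity. They applied PM to one angle at a time and stated the exponent $C/d$ for uniform features with BSC or BEC noise. Their later paper [8] allows asymmetric noise and bounded feature densities.

A third line, point location, allows arbitrary features but assumes clean labels. Hopkins, Kane, Lovett and Mahajan [9] label any $n$ features with $\tilde O(d\log n)$ synthesized queries. The optimal leading constant was obtained in the plane, which is $d=3$ here, by Seidel and Adamy [10]; see [11] for an entropy version. To our knowledge it was not known in higher dimensions, even without noise. The difficulty is that a query must divide the posterior in the right proportion and must also avoid collecting irrelevant information.

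The first part of this work removes that difficulty. We replace the queries of a given policy by a few one-dimensional searches, as is done in [10, 11] for the plane. These searches use many auxiliary features. The main new observation is that the auxiliary features can be made to depend only on the path of the original policy. Their labels then carry little additional information in total, because the cost is logarithmic in the number of features used along the whole path. It follows that label channels can be exchanged at the ratio of their capacities (Theorem 4.1). The second part derives the distribution-free regret exponent (Theorem 5.2), the optimal constant for point location (Corollary 5.3), and bounds on the expected regret (Theorem 5.4).

## 2. DISTRIBUTION-FREE ACTIVE LEARNING PROBLEM FORMULATION

Fix $d\ge2$ and put $k=d-1$. A unit vector $w\in\mathbb R^d$ gives the feature $x$ the clean label $v(x,w)=1\{w^Tx>0\}$. As in [1], the learner knows the test distribution $P$ and may query features in any direction. Each query passes the clean label through an independent use of a channel $W$, with finite output alphabet and capacity $C>0$. Logarithms are to base 2. Constants in $O(\cdot)$ depend only on $d$ and the channels, never on $P$ or $w$.

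Let $W_0,W_1$ be the two output laws, and let $W_b=(1-b)W_0+bW_1$. A capacity achieving input probability $b^*$ satisfies

$$D(W_0\|W_{b^*})=D(W_1\|W_{b^*})=C, \tag{1}$$

and $1/e\le b^*\le1-1/e$ [12].

After $N$ queries the learner outputs a predictor $q(y|x)$. Its regret and the minimax expected regret are

$$\rho=\mathbf E_{x\sim P}\,D\big(W_{v(x,w)}\,\|\,q(\cdot|x)\big),\qquad R_N(P)=\inf_{\text{policy},\,q}\ \sup_w\ \mathbf E\,\rho . \tag{2}$$

The random variable $\rho$ depends on the realized training set, as does the conditional entropy in Theorem 5.1 of [1]. The number $R_N(P)$ is the quantity that [1] identifies with the minimal model capacity.

It is enough to study the error $\mathrm{err}=P\{x:\hat v(x)\ne v(x,w)\}$ of a classifier $\hat v$. Given $\hat v$, the predictor $q=(1-2^{-N})W_{\hat v}+2^{-N}W_{1-\hat v}$ has

$$\rho\le2^{1-N}+N\cdot\mathrm{err}. \tag{3}$$

Given $q$, let $\hat v(x)$ indicate which of $W_0,W_1$ is closer to $q(\cdot|x)$ in total variation. Pinsker's inequality gives a constant $c_W>0$ with

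$$\rho\ge c_W\cdot\mathrm{err}. \tag{4}$$

## 3. A CODING THEOREM FOR LABEL QUERIES

This section shows that a procedure which asks for a few large batches of clean labels can be run at the cost of describing its outcome.

A *batch tree* is a finite rooted tree with all leaves at depth $L\ge1$. Each internal node $u$ holds a set $A_u$ of at most $m$ features, where $m\ge2$. It also holds a rule that selects a child from the clean labels of $A_u$. Every $w$ thus reaches a leaf $\ell(w)$.

**Theorem 3.1** (Coding)**.** *Give the leaves of a batch tree positive weights $\lambda$ of sum at most one, and put $h(w)=\log(1/\lambda(\ell(w)))$.*

*(a) With clean labels, a deterministic policy finds $\ell(w)$ in at most $h(w)+O(\log m+L)$ queries.*

*(b) Let $H\ge\max\{2,L,\log m,\max_wh(w)\}$. There is a policy over $W$ which, for every $w$, with probability at least $1-1/H$, outputs $\ell(w)$ after at most*

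$$\frac{h(w)}C+O\big(\log m+\sqrt{HL}\,\log H\big) \tag{5}$$

*queries. Its expected number of queries also obeys (5).*

The term $\log m$ is paid once, although there are $L$ batches. In the applications $L\log m$ is of the same order as $H$, so paying it for every batch would lose the leading constant.

### 3.1. Chains and Types

The first lemma is the elimination method of Dobkin and Lipton [13].

**Lemma 3.2.** *For any set $A$ of at most $m$ features there are sets $A_1,\dots,A_{2d}$, each of at most $m^{2^d}$ features, with two properties. Their clean labels determine those of $A$. Once the labels of $A_1,\dots,A_{i-1}$ are fixed, the possible label vectors on $A_i$ are totally ordered coordinatewise.*

*Proof.* View features as linear forms in $w$, and put $B_d=A$. Suppose that $B_j$ consists of forms in $w_1,\dots,w_j$. Each form that involves $w_j$ is a nonzero multiple of some $w_j-f(w_1,\dots,w_{j-1})$. Let $F_j$ be the set of these $f$. Let $B_{j-1}$ consist of the other forms of $B_j$ and the differences of distinct members of $F_j$. Then $|B_{j-1}|\le|B_j|^2$. Define

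$$A_{2j-1}=\{w_j-f:f\in F_j\},\qquad A_{2j}=\{f-w_j:f\in F_j\}.$$

By induction on $j$, the labels of $A_1,\dots,A_{2j}$ determine the sign, in $\{-,0,+\}$, of every form in $B_j$. The case $j=d$ is the first property.

The signs on $B_{j-1}$ fix the order of the numbers $f(w)$, $f\in F_j$. The features labeled 1 form an initial segment of this order in $A_{2j-1}$, and a final segment in $A_{2j}$. This is the second property. □

Apply the lemma at each internal node $u$, obtaining $A_{u,1},\dots,A_{u,2d}$. The *type* of $w$ consists of the leaf $\ell(w)$ and the clean labels of $w$ on all the sets $A_{u,i}$ with $u$ above that leaf.

A leaf fixes this collection of at most $2dLm^{2^d}$ features. By Sauer's lemma, $n$ features have at most $(n+1)^d$ labelings by homogeneous separators. Each leaf therefore has at most

$$G=\big(2dLm^{2^d}+1\big)^d,\qquad \log G=O(\log m+\log L), \tag{6}$$

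types. Give each type with leaf $\ell$ the initial weight $\lambda(\ell)/G$. These weights sum to at most one.

*Proof of Theorem 3.1(a).* At each node on the path, label $A_{u,1},\dots,A_{u,2d}$ in turn. This makes $2dL$ rounds.

In a round, take the types consistent with all labels found so far, and group them by their label vector on the current set. By Lemma 3.2 the groups can be numbered $1,\dots,g$ in increasing order. For $1\le j<g$, a feature on which groups $j$ and $j+1$ differ has label 1 exactly on the groups above $j$. Call it *threshold $j$*.

The alphabetic code of Gilbert and Moore [14] finds a group of relative weight $a$ with at most $\log(1/a)+2$ threshold queries. The logarithms telescope, so the total is at most $h(w)+\log G+4dL$. □

### 3.2. Chained Posterior Matching

With noise, the alphabetic code is replaced by PM with the randomized rounding of [5]. A position that is visited often is tested directly, an idea related to [15]. Algorithm 1 has two integer parameters, $t$ and $\tau$. The weights of the types are kept from one round or call to the next.

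Thresholds $0$ and $g$ have the known labels 1 and 0, and the learner simulates their channel outputs itself. To *decode* a label means to query it $\tau$ times and apply maximum likelihood.

**Algorithm 1** Chained Posterior Matching

**procedure** CPM($u$): for $i=1,\dots,2d$, perform the following round.

1. Call a type *active* if its leaf lies below $u$ and it agrees with the labels accepted on $A_{u,1},\dots,A_{u,i-1}$ in this call. Sort the active types into groups $1,\dots,g$ by their labels on $A_{u,i}$.
2. Let $b_j$ be the fraction of the active weight in groups above $j$. The *pivot* is the index $J$ with $b_J\le b^*<b_{J-1}$.
3. *Search step.* Draw $j\in\{J-1,J\}$ so that $\mathbf E\,b_j=b^*$. Query threshold $j$ and receive $y$. Multiply the weight of each active type by $W_v(y)/W_{b_j}(y)$, where $v$ is that type's label.
4. *Test.* If $J$ has now been the pivot exactly $t$ times in this round, decode thresholds $J-1$ and $J$. If the results are 1 and 0, accept the labels of group $J$ and end the round.
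5. If the round has not ended, return to 2.

Return the child of $u$ determined by the accepted labels.

A call is abandoned if the active weight or a denominator is zero. Almost surely this does not happen while the true type is active. Search steps preserve the total weight, and tests do not change the weights.

Call a search step *productive* if the true type is active and is not in the pivot group. For $0<s<1$, define

$$\psi(s)=-\log\max_{v\in\{0,1\}}\sum_yW_v(y)^{1-s}W_{b^*}(y)^s>0 .$$

By (1), $\psi(s)=sC+O(s^2)$ as $s\to0$. By the Bhattacharyya bound and concavity, a decoding errs with probability at most

$$\Big(\sum_y\sqrt{W_0(y)W_1(y)}\Big)^\tau\le2^{-\tau\psi(1/2)}. \tag{7}$$

**Lemma 3.3.** *Let $\pi_0$ be the initial weight of the true type. In any adaptively chosen sequence of calls, some of which may be interrupted,*

$$\Pr\{\text{there are at least }n\text{ productive steps}\}\le\pi_0^{-s}\,2^{-n\psi(s)} .$$

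*Proof.* Let $\pi$ be the current weight of the true type. If that type is inactive, a step leaves $\pi$ unchanged. If it is active, a step multiplies $\pi^{-s}$ by a factor whose conditional mean is

$$\mathbf E_j\sum_yW_v(y)^{1-s}W_{b_j}(y)^s,$$

where $v$ is the true label of threshold $j$. By Hölder's inequality this is at most one.

In a productive step, $v$ is the same for both choices of $j$. Since $\mathbf E_jW_{b_j}=W_{b^*}$, concavity bounds the mean by $2^{-\psi(s)}$.

Hence $\pi^{-s}2^{\nu\psi(s)}$ is a nonnegative supermartingale, where $\nu$ counts the productive steps so far. Since $\pi\le1$, the maximal inequality proves the claim. □

*Proof of Theorem 3.1(b).* Start at the root and follow the children returned by CPM. Take $t=\lceil\sqrt{H/L}\rceil$ and $s=c/\sqrt H$, with $c$ a small constant. Put $h'=h(w)+\log G=O(H)$ and

$$n=\Big\lceil\frac{sh'+\log 2H}{\psi(s)}\Big\rceil=\frac{h'}C+O(\sqrt H\log H),\qquad n'=n+2dLt=O(H).$$

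By Lemma 3.3, there are fewer than $n$ productive steps, except with probability $1/(2H)$. The first $n'$ search steps trigger at most $n'/t$ tests. By (7), a choice $\tau=O(\log H)$ makes all of them correct, except with probability $1/(2H)$.

Suppose that neither exception occurs. Then the true type stays active. Each round has at most $t$ unproductive steps, since the true group is accepted on its $t$-th turn as pivot. The policy therefore reaches $\ell(w)$ in fewer than $n'$ search steps. Including tests, it makes at most $n'(1+2\tau/t)$ queries, which obeys (5).

Finally, stop the policy after $O(H\log H)$ queries, a bound that exceeds (5) for every $w$. The exceptional event then adds only $O(\log H)$ to the expectation. □

## 4. LABEL COMPLEXITY AND MODEL CAPACITY

This section applies the coding theorem to an arbitrary selection policy. Let $\phi$ be a deterministic policy that makes $N\ge2$ queries over another label channel $W'$, with finite output alphabet $\mathcal Y'$ and capacity $C'>0$. Let $p_w$ be the law of its outputs $Y^N$. These outputs also determine its features.

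**Theorem 4.1** (Exchange of label channels)**.**

*(a) For every law $\mu$ on $\mathcal Y'^N$, there is a policy over $W$ whose output, for every $w$, has a law within $1/N$ of $p_w$ in total variation. Its expected number of queries is at most*

$$\frac{D(p_w\|\mu)}C+O(N^{2/3}\log N). \tag{8}$$

*(b) Total variation $4/N$ is attained, for every $w$, by a policy that never makes more than $NC'/C+O(N^{2/3}\log N)$ queries.*

If $\mu$ is the mixture of the $p_w$ under a prior, the numerator of (8) averages to $I(w;X^N,Y^N)$. By the classical redundancy-capacity theorem, a suitable $\mu$ bounds the numerator for all $w$ by the maximum of this information over priors.

The leading term cannot be reduced. A policy with $n$ expected queries over $W$ collects at most $nC$ bits. A total variation error of $1/N$ on $\mathcal Y'^N$ changes the mutual information by only $O(1)$.

Part (b) extends to randomized policies by drawing their random seed first. It also holds with the two channels interchanged. So for every learning goal, subclass of separators and feature distribution, the label noise matters to first order only through $NC$, up to a vanishing change in the success probability. For general query problems, noise can cost a logarithmic factor [16].

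*Proof.* We use the functional representation of Li and El Gamal [17] to turn $\phi$ into a random batch tree. Mixing $\mu$ equally with the uniform law costs at most one bit, so assume $\mu>0$.

Divide time into $L=\lceil N^{1/3}\rceil$ nonempty blocks of length at most $B=\lceil N^{2/3}\rceil$. A node $u$ is an output history ending at a block boundary. Its children are the output strings $z$ for the next block. Its batch consists of all features that $\phi$ might query in that block, so $\log m=O(B)$.

Draw independent unit exponential variables $T_{u,z}$. At $u$, select the child that minimizes $T_{u,z}/p_w(z|u)$. This rule depends on $w$ only through the clean labels of the batch. It selects $z$ with probability $p_w(z|u)$, so the leaf has law $p_w$.

Rank the children of $u$ by increasing $T_{u,z}/\mu(z|u)$. Give the edge to the child of rank $K$ the weight $1/\big(K(1+B\ln|\mathcal Y'|)\big)$. Let $\lambda$ be the product of these weights along a path. The leaf weights sum to at most one and do not depend on $w$. If $K_1,\dots,K_L$ are the selected ranks, then

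$$h(w)=\sum_i\log K_i+O(L\log N), \tag{9}$$

and this is always $O(N)$.

Let $\Lambda_i=p_w(z|u)/\mu(z|u)$ for the string $z$ selected in block $i$. The minimum $T=T_{u,z}/p_w(z|u)$ is a unit exponential variable, independent of which string attains it. Given $z$ and $T$, each other $T_{u,z'}$ is a nonnegative shift of a unit exponential variable. It is therefore ranked before $z$ with probability at most $\mu(z'|u)T\Lambda_i$. Summing over $z'$ and averaging over $T$ gives $\mathbf E[K_i\mid\text{past},z]\le1+\Lambda_i$. Also $\mathbf E[1/\Lambda_i\mid\text{past}]\le1$. We may thus write

$$\sum_i\log K_i=\log\frac{p_w(Y^N)}{\mu(Y^N)}+\log Z_1+\log Z_2, \tag{10}$$

where $Z_1=\prod_iK_i/(1+\Lambda_i)$ has mean at most 1, and $Z_2=\prod_i(1+1/\Lambda_i)$ has mean at most $2^L$.

By Jensen's inequality, $\mathbf E\,h(w)\le D(p_w\|\mu)+O(L\log N)$. Apply Theorem 3.1(b) conditionally on the $T_{u,z}$, with $N\le H=O(N)$. This proves (a).

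For (b), let $\mu$ be the product of the capacity achieving output law of $W'$, after deleting output letters that never occur. By (1) for $W'$, the first term on the right of (10) is $NC'$ plus a martingale with bounded increments. Azuma's and Markov's inequalities give

$$h(w)\le NC'+O\big(\sqrt{N\log N}+L\log N\big),$$

except with probability $3/N$. Apply Theorem 3.1(b) and stop at the resulting bound. □

## 5. LINEAR SEPARATORS WITH ARBITRARY FEATURE DISTRIBUTIONS

This section builds a batch tree that attains error $\epsilon$ with $\epsilon^{-k-o(1)}$ leaves. The construction is the standard one for cuttings [18, 19]. We include it to cover general measures and features that lie on the separator.

A *cell* is the set of strictly positive combinations of some linearly independent vectors, called its generators. Complete the generators to a basis. Membership in the cell is then decided by the signs of the $d$ dual forms, and hence by $2d$ clean labels. Let $U(\Delta)$ be the set of features whose label is not constant over $w\in\Delta$.

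**Lemma 5.1.** *Let $r\ge4$, and let $\Delta$ be a cell or $\mathbb R^d\setminus\{0\}$. Then $\Delta$ can be partitioned into at most $(c_dr\log r)^k$ cells $\Delta'$, each with $P(U(\Delta'))\le P(U(\Delta))/r$.*

*Proof.* The wedges $\{x:a^Tx>0>b^Tx\}$ have VC dimension $O(1)$. By the $\epsilon$-net theorem [18], some set $S$ of $O(r\log r)$ features meets every wedge whose probability under $P(\cdot\,|\,U(\Delta))$ exceeds $1/(rd^2)$. If $P(U(\Delta))=0$, take $S$ empty. Add the $d$ dual forms of $\Delta$, or any basis if $\Delta$ is the whole space.

Take the barycentric subdivision of the arrangement of the $n=|S|$ hyperplanes $x^\perp$, $x\in S$. That is, choose a vector in each nonzero relatively open face, and form one cell from each chain of faces. These cells partition $\mathbb R^d\setminus\{0\}$, and $\Delta$ is a union of some of them.

A maximal chain consists of a maximal chain inside one hyperplane, followed by one of two chambers. By induction on the dimension there are at most $2(2n)^{d-1}$ maximal chains. So there are at most $2^{d+1}(2n)^k$ cells.

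Let $\Delta'\subseteq\Delta$ be such a cell. Every $x\in U(\Delta')$ belongs to $U(\Delta)$, and is positive on one generator of $\Delta'$ and negative on another. Thus $U(\Delta')$ is covered by at most $d^2$ wedges. None of them meets $S$, because each form in $S$ has constant sign on $\Delta'$. The bound follows. □

Applying the lemma recursively to depth $L$ gives a batch tree $\mathcal T(r,L)$ with nested cells. The batch at a node contains the $2d$ features of each child. With uniform leaf weights,

$$\log m=O(\log r),\qquad h(w)\le kL\log r+O(L\log\log r). \tag{11}$$

The leaf $\ell(w)$ determines all labels outside a set of probability at most $r^{-L}$.

**Theorem 5.2** (Distribution-free exponent)**.**

*(a) For every $P$ there is a learner with $N$ queries such that, for every $w$, with probability at least $1-1/N$,*

$$\rho\le2^{-\frac{NC}{d-1}+O(N^{2/3}\log N)} .$$

*(b) If $P$ and $w$ are uniform on the sphere, then every learner with $N$ queries has $\rho\ge2^{-\frac{NC}{d-1}-O(N^{2/3})}$ with probability tending to one, uniformly over learners.*

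In the exponent, therefore, no feature distribution is harder than the uniform one.

*Proof.* (a) We may assume that $N$ is large. Put

$$\alpha=NC/k-c_1N^{2/3}\log N,\qquad L=\lceil N^{1/3}\rceil,\qquad r=2^{\alpha/L}.$$

Apply Theorem 3.1(b) to $\mathcal T(r,L)$ with $N\le H=O(N)$. By (11), with probability at least $1-1/N$ it finds the leaf within $k\alpha/C+O(N^{2/3}\log N)$ queries. The implied constant does not depend on $c_1$, so this is at most $N$ when $c_1$ is large. The error is then at most $2^{-\alpha}$, and (3) applies.

(b) Two separators disagree with probability equal to their angle divided by $\pi$. For a fixed classifier, the set of $w$ with $\mathrm{err}\le\epsilon$ therefore has angular diameter at most $2\pi\epsilon$, and measure $O(\epsilon^k)$.

Compare the true experiment with one in which the outputs are independent with law $W_{b^*}$. In the latter the classifier is independent of $w$. By (1), the log-likelihood ratio $\imath$ of the two experiments is $NC$ plus a martingale with bounded increments. A change of measure gives

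$$\Pr\{\mathrm{err}\le\epsilon\}\le\Pr\{\imath>NC+N^{2/3}\}+2^{NC+N^{2/3}}O(\epsilon^k).$$

Both terms tend to zero for $\epsilon=2^{-(NC+2N^{2/3})/k}$. Now use (4). □

**Corollary 5.3** (Point location)**.** *Let $\alpha=\log(1/\epsilon)\ge2$. For every $P$, a deterministic policy with*

$$(d-1)\alpha+O\big(\sqrt{\alpha\log\alpha}\big)$$

*clean queries determines all labels outside a set of probability at most $\epsilon$. In particular, any $n$ features can be labeled with $(d-1)\log n+O(\sqrt{\log n\log\log n})$ queries. The leading constant is optimal.*

*Proof.* For large $\alpha$, apply Theorem 3.1(a) and (11) with $L=\lceil\sqrt{\alpha/\log\alpha}\rceil$ and $r=2^{\alpha/L}$. For $n$ features, take $P$ uniform on them and $\epsilon=1/(2n)$. Features in general position have $2\sum_{j\le k}\binom{n-1}j=\Omega(n^k)$ labelings [20], which gives the lower bound. □

### 5.1. The Expected Regret

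The criterion $R_N$ is also affected by exponentially rare noise patterns. Let $\underline E$ and $\overline E$ be the lower and upper limits of $-\frac1N\log\sup_PR_N(P)$.

**Theorem 5.4.** *For every channel $W$ and every $d\ge2$,*

$$\frac{C}{1008\,d}\le\underline E\le\overline E\le\frac C{d-1}. \tag{12}$$

*For the BEC with erasure probability $p<1$,*

$$\underline E=\overline E=-\log\big(p+(1-p)2^{-1/(d-1)}\big). \tag{13}$$

The value (13) is Gallager's function $E_0(1/(d-1))$. For $0<p<1$ it is strictly below $C/(d-1)$, so the typical and the expected regret have different exponents.

*Proof.* The upper bound in (12) follows from Theorem 5.2(b).

*Lower bound in (12).* Put $\gamma=\psi(1/2)$. Since $W_v\le eW_{b^*}$, we have $\gamma\le1$. On $[0,e]$ we have $z\ln z-z+1\le3(\sqrt z-1)^2$, because the difference is convex in $\sqrt z$ and has a double zero at $z=1$. Substitute $z=W_v/W_{b^*}$ and average under $W_{b^*}$. With (1), this gives $\gamma\ge C/6$.

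Use $\mathcal T(r,L)$, with $r\ge160d$ a sufficiently large constant. By (6) and (11), $\pi_0\ge r^{-dL}$ for all large $L$. Take $t=\tau=\lceil2\log r/\gamma\rceil\le3\log r/\gamma$.

We walk on the tree with backtracking, as in [16]. Below each leaf attach an infinite path of copies of that leaf. Start at the root and run $4L$ epochs. An epoch at node $u$ proceeds as follows.

- Unless $u$ is the root, decode the $2d$ labels that decide whether $w$ lies in its cell. If the answer is no, move to the parent and end the epoch.
- If $u$ is a leaf or a copy, move to the next copy.
- Otherwise call CPM($u$) for at most $4d\tau$ search steps. Move to the returned child, or stay at $u$ if none is returned. The weights are kept in either case.

An epoch makes at most $14d\tau$ queries and $10d$ decodings. Call it *bad* if some decoding errs. By (7), this has conditional probability at most $10d/r^2$. Hence

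$$\Pr\{\text{at least }L\text{ bad epochs}\}\le2^{4L}(10d/r^2)^L\le r^{-L}.$$

By Lemma 3.3 with $s=1/2$,

$$\Pr\{\text{at least }2dL\tau\text{ productive steps}\}\le r^{dL/2}\,r^{-4dL}\le r^{-L}.$$

Call a node *correct* if its cell contains $w$. Let $\Psi$ be the number of correct nodes minus the number of incorrect nodes on the current path, excluding the root. A bad epoch lowers $\Psi$ by at most one. Any other epoch raises it by one, unless CPM is interrupted at a correct node. Such an interrupted call has at most $2d\tau$ unproductive steps, and so at least $2d\tau$ productive ones.

Outside the two events above, there are fewer than $L$ such interruptions and fewer than $L$ bad epochs. The walk then ends with $\Psi\ge4L-L-2L=L$. The correct nodes form an initial part of the path, so its node at depth $L$ is $\ell(w)$.

The expected error is thus at most $3r^{-L}$. The number of queries is at most $56dL\tau\le1008\,dL\log r/C$. With (3), this proves the lower bound.

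*The BEC.* Fix $\epsilon$, and let $n_0$ be the number of queries in Corollary 5.3. Apply that policy repeatedly, each time to $P$ conditioned on the features still undetermined. Repeat every erased query. After $n$ unerased labels the error is at most $\epsilon^{n/n_0-1}$. Since $n$ is binomial with parameters $N$ and $1-p$,

$$\mathbf E\,\mathrm{err}\le\epsilon^{-1}\big(p+(1-p)\epsilon^{1/n_0}\big)^N .$$

As $\epsilon\to0$ we have $\epsilon^{1/n_0}\to2^{-1/k}$. By (3), $\underline E$ is at least the value in (13).

For the converse, take $P$ and $w$ uniform. Condition on the learner's randomness and on the erasure pattern, with $n$ unerased labels. The classifier then takes at most $2^n$ values. By the volume bound in the proof of Theorem 5.2(b), its error is $\Omega(2^{-n/k})$ with probability at least $1/2$. Average over $n$ and use (4). □

## 6. DISCUSSION

For linear separators of fixed dimension, the analogy in [1] between active learning and communication with feedback is exact to first order. The number of labels needed to reproduce a policy is its information divided by the channel capacity. The regret exponent $C/(d-1)$ is attained for every feature distribution and every separator.

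The results have several limits. The lower-order terms grow exponentially with $d$, so [9] remains stronger for clean labels when the dimension is large compared with the required precision. The policies keep a number of weights exponential in $N$, and they use synthesized queries. For the expected regret under BSC noise, (12) determines the distribution-free exponent only up to an absolute constant. Whether it equals $E_0(1/(d-1))$, as it does for the BEC, is not settled here.
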